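\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\DD}{\mathbf{D}}

\begin{document}

\title{A Short Regret Analysis of Online Interior-point Methods
with Time-varying Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online interior-point method \texttt{OIPM-TEC} of Lupien, Shames, and
Lesage-Landry tracks a conic program with a moving right-hand side by taking
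two Newton steps per round. In this note, we give a short, self-contained proof
of its dynamic regret and constraint violation bounds. The proof makes no use
of the exact central path or of a primal-dual metric. A single Taylor estimate,
at local radius $1/4$, shows both that the iterates stay centred and that
centred points are nearly optimal. The algorithm and its admissible step sizes
are unchanged, and the factor $11\beta/5$ in the regret bound becomes $6/5$.
The guarantee for the fixed-tolerance variant follows from the same argument.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} online convex optimization with time-varying constraints, a
decision must be made before the current constraints are known. Its quality is
measured by the dynamic regret, which accumulates the excess cost over each
round's optimum, and by the constraint violation. A motivating case is the
optimal power flow, whose convex relaxations combine fixed conic constraints
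with linear equalities that move with the demand.

For such problems, Lupien, Shames, and Lesage-Landry~\cite{LSL} introduced
\texttt{OIPM-TEC}. Their main result~\cite[Theorem~1]{LSL} bounds its dynamic
regret by a constant plus a multiple of the variation of the optima, and its
constraint violation by the variation of the right-hand side. Our purpose is to
derive this result directly from the definition of a self-concordant barrier.

\paragraph*{Related work}
The proof in~\cite{LSL} carries Renegar's analysis of the short-step
method~\cite[Chapter~2]{renegar} over to the Lagrangian. It has eight lemmas
and imports several further results from~\cite{renegar,boyd}. Steps are
measured with the Hessian of the Lagrangian. That matrix is indefinite, so the
usual norm inequalities do not apply to it automatically. The cost of a
decision is controlled by passing from the Newton step to the distance from the
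exact primal-dual centre, changing the base point of that distance, discarding
its dual part, comparing the two costs, and adding the optimality gap of the
centre.

Standard offline analyses also go through the exact
centre~\cite{renegar,nesterov,bubeck}. One shows that it exists, that a small
Newton decrement places the iterate near it, that its cost is nearly optimal,
and that nearby points have nearly the same cost. For second-order cone
programs with moving data, Harish~\cite{harish} recently analyzed warm starts
through the sensitivity of the exact centre. There the data are revealed before
the decision, and dynamic regret is not treated.

We remove these steps with one observation. To compare a centred point $\xx$
with a feasible point $\zz$, it is enough to move from $\xx$ towards $\zz$ by
local distance $1/4$ and to bound the slope of the barrier there. The Taylor
estimate needed for this move is the one that already governs the Newton step.
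The resulting proof has two parts:
\begin{itemize}
\item one primal inequality is preserved by both updates of the algorithm
(Lemma~\ref{lem:step});
\item that inequality directly bounds the optimality gap
(Lemma~\ref{lem:gap}).
\end{itemize}

The tools are classical, and our contribution is the shorter route.
Lemma~\ref{lem:basic} and its proof belong to the theory of Nesterov and
Nemirovskii~\cite{NN,nesterov}. The constants $1/4$ and $1/9$ and the treatment
of the parameter update follow~\cite{renegar,LSL}, and splitting a step into
null-space and normal components is standard. Moving along a segment before
bounding the slope is the device used to enclose a domain in an ellipsoid
around its analytic centre~\cite[Section~4.2]{nesterov},
\cite[Section~2.3]{renegar}. Estimates like Lemma~\ref{lem:gap}, with a
slightly better constant, are known by way of the exact
centre~\cite[Section~4.2]{nesterov}. Everything we use is proved below.

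\section{Preliminaries}

This section fixes the setting and proves the three lemmas of the analysis.

\subsection{Definitions}

At rounds $t=0,1,\dots,T$, the problem of interest is
\begin{equation}\label{prob}
\begin{split}
\min_{\xx\in\RR^N}\quad&\cc^\top\xx\\
\text{s.t.}\quad&g_i(\xx)\preceq_{K_i}0,\quad i=1,\dots,I,\\
&\Am\xx=\bb_t .
\end{split}
\end{equation}
Here $g_i$ is convex with respect to the proper cone $K_i$, and
$\Am\in\RR^{P\times N}$ has rank $P<N$. We write $\mathcal D_t$ for the
feasible set, $p_t$ for the optimal value, and $\mathcal X_t$ for the set of
optima, which is non-empty as in~\cite{LSL}. The Euclidean norm is
$\norm{\cdot}$, and $c=\norm{\cc}$. The performance metrics are
\begin{align*}
R_{\mathrm d}(T)&=\sum_{t=1}^T(\cc^\top\xx_t-p_t),\\
\mathrm{Vio}(T)&=\sum_{t=1}^T\Big[\sum_i d_{K_i}(\xx_t)
 +\norm{\Am\xx_t-\bb_t}\Big],
\end{align*}
where $d_{K_i}$ is the distance to the set $\{g_i\preceq_{K_i}0\}$. With $H_d$
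the Hausdorff distance, the variations are
\[
V_T=\sum_{t=1}^TH_d(\mathcal X_t,\mathcal X_{t-1}),\qquad
V_\bb=\sum_{t=1}^T\norm{\bb_t-\bb_{t-1}}.
\]

Let $\phi$ be the barrier of the inequality constraints. Its domain is the
non-empty open convex set
$\Omega=\{\xx: g_i(\xx)\prec_{K_i}0\ \forall i\}$, and
$\mathcal D_t\subseteq\overline\Omega$ by convexity. The barrier is twice
continuously differentiable, with positive definite Hessian $\HH(\xx)$. Put
\[
\norm{\uu}_\xx=\sqrt{\uu^\top\HH(\xx)\uu},\qquad
d_\eta(\xx)=\eta\cc^\top\xx+\phi(\xx)\quad(\eta>0).
\]
Self-concordance is meant in Renegar's sense: if $\xx\in\Omega$ and
$r=\norm{\hh}_\xx<1$, then $\xx+\hh\in\Omega$ and
\begin{equation}\label{sc}
(1-r)\norm{\uu}_\xx\le\norm{\uu}_{\xx+\hh}\le\frac{\norm{\uu}_\xx}{1-r}
\quad\text{for all }\uu .
\end{equation}
Only the upper bound is displayed in~\cite{LSL}. It implies the lower bound, as
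recalled in Appendix~\ref{app:sc}.

\subsection{Assumptions}

We keep the numbering of~\cite{LSL}. Only the last two assumptions are invoked
in the lemmas.
\begin{enumerate}
\item Each $\mathcal D_t$ is closed and convex.
\item Each $\mathcal D_t$ meets $\Omega$.
\item The barrier is self-concordant with complexity $v_f$, that is,
$\nabla\phi^\top\HH^{-1}\nabla\phi\le v_f$ on $\Omega$. Equivalently,
\begin{equation}\label{complexity}
|\nabla\phi(\xx)^\top\uu|\le\sqrt{v_f}\,\norm{\uu}_\xx
\quad\text{for all }\xx\in\Omega,\ \uu.
\end{equation}
\item There is $m>0$ such that $\norm{\DD(\xx)^{-1}}\le1/m$ for all $t$ and all
$\xx\in\mathcal D_t\cap\Omega$, where
\[
\DD(\xx)=\begin{bmatrix}\HH(\xx)&\Am^\top\\ \Am&\mathbf 0\end{bmatrix}.
\]
\end{enumerate}
Assumption~4 is printed in~\cite{LSL} without the inverse, but is applied in
the form above~\cite[Lemma~5]{LSL}. No case is lost by this correction, because
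no instance satisfies the printed form. Appendix~\ref{app:ass} verifies this,
together with the standard fact $v_f\ge1$, which~\cite{LSL} also uses.

\subsection{Newton Step}

Given $\xx\in\Omega$ and any multiplier $\bm\nu$, the Newton step for the
target $(\eta,\bb)$ is
\begin{equation}\label{newton}
\nn=\begin{bmatrix}\hh\\ \Delta\bm\nu\end{bmatrix}
=-\DD(\xx)^{-1}
\begin{bmatrix}\nabla d_\eta(\xx)+\Am^\top\bm\nu\\ \Am\xx-\bb\end{bmatrix}.
\end{equation}
Its primal part satisfies $\Am(\xx+\hh)=\bb$ and
\begin{equation}\label{stat}
\big(\nabla d_\eta(\xx)+\HH(\xx)\hh\big)^\top\uu=0
\quad\text{for all }\uu\in\ker\Am .
\end{equation}
We use nothing else about the step, so the multiplier can be ignored. Call
$\xx$ \emph{$\eta$-centred} if $\xx\in\Omega$ and
\begin{equation}\label{centred}
|\nabla d_\eta(\xx)^\top\uu|\le\tfrac19\norm{\uu}_\xx
\quad\text{for all }\uu\in\ker\Am .
\end{equation}
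This condition does not involve $\bb_t$. We begin with two inequalities for the
barrier.

\begin{lemma}\label{lem:basic}
Let $\xx\in\Omega$. If $\norm{\hh}_\xx\le\frac14$, then for all $\uu$,
\begin{equation}\label{taylor}
\big|\big(\nabla\phi(\xx+\hh)-\nabla\phi(\xx)-\HH(\xx)\hh\big)^\top\uu\big|
\le\tfrac1{12}\norm{\uu}_\xx .
\end{equation}
Moreover, for all $\zz\in\overline\Omega$,
\begin{equation}\label{slope}
\nabla\phi(\xx)^\top(\zz-\xx)\le v_f .
\end{equation}
\end{lemma}

\begin{proof}
For $s\in[0,1]$, \eqref{sc} places the symmetric matrix
$\HH(\xx+s\hh)-\HH(\xx)$ between $\pm\big((1-s/4)^{-2}-1\big)\HH(\xx)$. The
left side of \eqref{taylor} equals
$|\int_0^1\uu^\top(\HH(\xx+s\hh)-\HH(\xx))\hh\,\mathrm ds|$, so it is at most
\[
\tfrac14\norm{\uu}_\xx\int_0^1\big((1-s/4)^{-2}-1\big)\,\mathrm ds
=\tfrac1{12}\norm{\uu}_\xx .
\]
The function $\psi=e^{-\phi/v_f}$ has Hessian
$(\psi/v_f^2)(\nabla\phi\nabla\phi^\top-v_f\HH)$, so it is concave by
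\eqref{complexity}. For $\zz\in\Omega$, its tangent at $\xx$ gives
\[
0<\psi(\zz)\le\psi(\xx)\big(1-\nabla\phi(\xx)^\top(\zz-\xx)/v_f\big).
\]
This proves \eqref{slope} on $\Omega$, and hence on $\overline\Omega$.
\end{proof}

The next lemma covers both updates of the algorithm.

\begin{lemma}\label{lem:step}
Let $\xx$ be an $\eta$-centred point of some $\mathcal D_t$, and let $\hh$ be
the primal Newton step at $\xx$ for the target $(\gamma\eta,\bb)$. Put
$\bm\delta=\bb-\Am\xx$. Suppose that either
\begin{enumerate}
\item[(i)] $\gamma=1$ and $\norm{\bm\delta}\le\sqrt{3m/160}$, or
\item[(ii)] $1\le\gamma\le1+1/(8\sqrt{v_f})$ and $\bm\delta=\mathbf0$.
\end{enumerate}
Then $\xx+\hh$ is $\gamma\eta$-centred.
\end{lemma}

\begin{proof}
Let $(\ww,\bm\mu)=\DD(\xx)^{-1}(\mathbf0,\bm\delta)$, so that
$\HH(\xx)\ww=-\Am^\top\bm\mu$ and $\Am\ww=\bm\delta$. By Assumption~4,
\[
\norm{\ww}_\xx^2=-\bm\mu^\top\bm\delta\le\norm{\bm\delta}^2/m .
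\]
The vector $\hh_0=\hh-\ww$ lies in $\ker\Am$, so $\hh_0^\top\HH(\xx)\ww=0$.
Since $\nabla d_{\gamma\eta}=\gamma\nabla d_\eta-(\gamma-1)\nabla\phi$,
relations \eqref{stat}, \eqref{centred}, and \eqref{complexity} give
\[
\norm{\hh_0}_\xx^2=-\nabla d_{\gamma\eta}(\xx)^\top\hh_0
\le\Big(\frac\gamma9+(\gamma-1)\sqrt{v_f}\Big)\norm{\hh_0}_\xx .
\]
Adding the two orthogonal components yields
\[
\norm{\hh}_\xx^2\le\Big(\frac\gamma9+(\gamma-1)\sqrt{v_f}\Big)^2
+\frac{\norm{\bm\delta}^2}{m}.
\]
In case (i), this is at most $\frac1{81}+\frac3{160}<\frac1{16}$. In case (ii),
$\gamma\le\frac98$, and it is at most $(\frac18+\frac18)^2=\frac1{16}$. Thus
$\norm{\hh}_\xx\le\frac14$ and $\xx+\hh\in\Omega$.

For $\uu\in\ker\Am$, equation \eqref{stat} shows that
$\nabla d_{\gamma\eta}(\xx+\hh)^\top\uu$ is exactly the remainder in
\eqref{taylor}. Using \eqref{sc} to change the base point,
\[
|\nabla d_{\gamma\eta}(\xx+\hh)^\top\uu|
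\le\tfrac1{12}\norm{\uu}_\xx\le\tfrac19\norm{\uu}_{\xx+\hh}.\qedhere
\]
\end{proof}

A second use of \eqref{taylor} bounds the cost of a centred point.

\begin{lemma}\label{lem:gap}
If $\xx$ is $\eta$-centred, $\zz\in\overline\Omega$, and $\Am\zz=\Am\xx$, then
\[
\cc^\top(\xx-\zz)\le\frac{6v_f}{5\eta}.
\]
\end{lemma}

\begin{proof}
Put $\uu=\zz-\xx$ and $L=\norm{\uu}_\xx$. By \eqref{centred},
\begin{equation}\label{gap}
\eta\cc^\top(\xx-\zz)\le\nabla\phi(\xx)^\top\uu+L/9 .
\end{equation}
If $L\le\frac32$, then \eqref{slope} bounds the right side by
$v_f+\frac16\le\frac65v_f$. Otherwise, let $s=\frac1{4L}<\frac16$ and
$\yy=\xx+s\uu\in\Omega$. Applying \eqref{taylor} with $\hh=s\uu$, and then
\eqref{slope} at $\yy$ with $\zz-\yy=(1-s)\uu$, we get
\[
\nabla\phi(\xx)^\top\uu+\frac L4-\frac L{12}
\le\nabla\phi(\yy)^\top\uu\le\frac{v_f}{1-s}\le\frac65v_f .
\]
Since $\frac14-\frac1{12}>\frac19$, this again bounds the right side of
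\eqref{gap}.
\end{proof}

\section{Algorithms}

Algorithm~\ref{alg} restates \texttt{OIPM-TEC}. As
in~\cite[Section~III]{LSL}, it starts from $\xx_0\in\Omega$, $\bm\nu_0$, and
$\eta_0>0$ satisfying
\begin{equation}\label{init}
\Am\xx_0=\bb_0,\qquad \sqrt{\nn_0^\top\DD(\xx_0)\nn_0}\le\tfrac19,
\end{equation}
where $\nn_0$ is the step \eqref{newton} at $(\xx_0,\bm\nu_0)$ for the target
$(\eta_0,\bb_0)$. The multiplier updates are omitted because they do not affect
the decisions.

\begin{algorithm}[h]
\caption{\texttt{OIPM-TEC}~\cite{LSL}}\label{alg}
\begin{algorithmic}
\For{$t=0,1,\dots,T$}
\State Play $\xx_t$, then observe $\bb_t$.
\State \underline{$t$-step:} take the full Newton step from $\xx_t$ for the
target $(\eta_t,\bb_t)$, and call the result $\tilde\xx_t$.
\State \underline{$\eta$-step:} set $\eta_{t+1}=\beta\eta_t$, take the full
Newton step from $\tilde\xx_t$ for the target $(\eta_{t+1},\bb_t)$, and call
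the result $\xx_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The following is~\cite[Theorem~1]{LSL} with a smaller constant. The lower limit
on $\beta$ is printed there as $0$. It must be $1$, as
in~\cite[Lemma~6]{LSL}: the stated bound is undefined at $\beta=1$, and for
$\beta<1$ and $\cc=\mathbf0$ it is negative while the regret is zero.

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--4 and \eqref{init} hold, that
$1<\beta\le1+\frac1{8\sqrt{v_f}}$, and that
$\max_t\norm{\bb_t-\bb_{t-1}}\le\sqrt{3m/160}$. Then Algorithm~\ref{alg} is
well defined, $\mathrm{Vio}(T)=V_\bb$, and
\begin{align*}
R_{\mathrm d}(T)&\le\frac{6v_f}{5\eta_0(\beta-1)}+cV_T\\
&\le\frac{11v_f\beta}{5\eta_0(\beta-1)}+cV_T .
\end{align*}
\end{theorem}

\begin{proof}
The primal part $\hh$ of $\nn_0$ satisfies $\Am\hh=\mathbf0$. Hence
$\norm{\hh}_{\xx_0}^2=\nn_0^\top\DD(\xx_0)\nn_0\le\frac1{81}$, and $\xx_0$ is
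$\eta_0$-centred by \eqref{stat} and the Cauchy--Schwarz inequality. Apply
Lemma~\ref{lem:step}(i) to each $t$-step and Lemma~\ref{lem:step}(ii) to each
$\eta$-step. By induction, for every $t\ge1$,
\[
\xx_t\text{ is $\eta_t$-centred}\quad\text{and}\quad\Am\xx_t=\bb_{t-1}.
\]
In particular, $\xx_t\in\Omega$ satisfies every inequality constraint, and
$\mathrm{Vio}(T)=\sum_{t=1}^T\norm{\bb_{t-1}-\bb_t}=V_\bb$.

Lemma~\ref{lem:gap}, with $\zz\in\mathcal X_{t-1}$, gives
$\cc^\top\xx_t-p_{t-1}\le6v_f/(5\eta_t)$. Also,
$p_{t-1}-p_t\le c\norm{\zz-\zz'}$ for every $\zz'\in\mathcal X_t$. Taking the
infimum over $\zz'$ and adding,
\begin{equation}\label{round}
\cc^\top\xx_t-p_t\le\frac{6v_f}{5\eta_t}
+cH_d(\mathcal X_t,\mathcal X_{t-1}).
\end{equation}
The regret bound follows by summing over $t$, because
$\sum_{t\ge1}1/\eta_t=1/(\eta_0(\beta-1))$.
\end{proof}

The variant $\epsilon$\texttt{OIPM-TEC} of~\cite{LSL} keeps $\eta_t=\eta$ fixed
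and omits the $\eta$-step. For a tolerance $\epsilon>0$, it is assessed by
$R_\epsilon(T)=\sum_{t=1}^T[\cc^\top\xx_t-p_t-\epsilon]^+$. We also
recover~\cite[Theorem~2]{LSL}, which requires $\eta\ge11v_f/(5\epsilon)$.

\begin{theorem}
Suppose that Assumptions 1--4 and \eqref{init} hold, that
$\eta\ge6v_f/(5\epsilon)$, and that
$\max_t\norm{\bb_t-\bb_{t-1}}\le\sqrt{3m/160}$. Then
$\epsilon$\texttt{OIPM-TEC} satisfies $R_\epsilon(T)\le cV_T$ and
$\mathrm{Vio}(T)=V_\bb$.
\end{theorem}

\begin{proof}
The preceding argument, using only Lemma~\ref{lem:step}(i), gives
$\mathrm{Vio}(T)=V_\bb$ and \eqref{round} with $\eta_t=\eta$. The $t$-th term
of $R_\epsilon(T)$ is therefore at most
$cH_d(\mathcal X_t,\mathcal X_{t-1})$.
\end{proof}

\section{Conclusion}

The guarantees of \texttt{OIPM-TEC} and $\epsilon$\texttt{OIPM-TEC} follow from
the primal condition \eqref{centred}. Each Newton step has local length at most
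$1/4$, so its Taylor remainder restores the condition. A move of the same
length towards an optimum turns the condition into a cost bound. Neither the
existence nor the location of the exact central path is needed.

\appendices

\section{Remarks on Assumptions 3 and 4}\label{app:ass}

We use \eqref{slope}, whose proof did not require $v_f\ge1$. The set $\Omega$
contains no line. Indeed, along a line with direction $\uu\ne\mathbf0$,
\eqref{slope} would force $\nabla\phi^\top\uu$ to vanish identically, and then
$\uu^\top\HH\uu=0$.

Take $\xx\in\mathcal D_t\cap\Omega$ and a non-zero $\uu\in\ker\Am$, which
exists because $P<N$. After multiplying $\uu$ by a non-zero scalar, we may
assume that $\xx+\uu$ is a boundary point of $\Omega$. For $0\le s<1$, the
point $\yy_s=\xx+s\uu$ lies in $\mathcal D_t\cap\Omega$. Since
$\yy_s+(1-s)\uu\notin\Omega$, self-concordance gives
\[
\uu^\top\HH(\yy_s)\uu\ge(1-s)^{-2}.
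\]
Thus $\norm{\DD(\yy_s)}$ is unbounded, and Assumption~4 cannot hold without the
inverse. Integrating the same inequality and applying \eqref{slope} at $\yy_s$
gives
\[
v_f\ge(1-s)\nabla\phi(\yy_s)^\top\uu\ge(1-s)\nabla\phi(\xx)^\top\uu+s .
\]
Letting $s\to1$ shows that $v_f\ge1$.

\section{The Lower Bound in \eqref{sc}}\label{app:sc}

Assume only the upper bound in \eqref{sc}, and put $\yy_j=\xx+(j/k)\hh$ for
$j=0,\dots,k$. Then $\norm{\hh/k}_{\yy_j}\le r/(k-jr)$, which is less than $1$
for all $j$ once $k$ is large. The upper bound, applied from $\yy_j$ to
$\yy_{j-1}$, gives
\[
\norm{\uu}_{\yy_j}\ge\frac{k-(j+1)r}{k-jr}\,\norm{\uu}_{\yy_{j-1}} .
\]
The product of these factors over $j=1,\dots,k$ is $(k-(k+1)r)/(k-r)$, which
tends to $1-r$ as $k\to\infty$.

\end{document}
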